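# Unstable Truths

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the current truth value of a formula is publicly announced again and again, must that value settle? Ågotnes, van Ditmarsch and Wang conjectured that on S5 models it must. We refute this and determine which sets of non-stabilizing truth-value sequences a formula can have. With at least two agents, they are exactly the non-stabilizing parts of effective subshifts, the sets of binary strings defined by a recursively enumerable list of forbidden words. The same holds for believed announcements on K45. The sequences followed by one formula during endless truthful repetition of another form exactly the effective subshifts. When common knowledge is added to the announcement language, shift-invariant $\Sigma^1_1$ sets take the place of effective subshifts in these three results. We also characterize the repetitions that keep the reachable part of a model in KD45, and the finite-state sets that consist of all sequences, stabilizing or not, obtained by announcing the value of one formula.

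## 1 Introduction

> *An old man who lived near the frontier lost his horse, and the neighbours called it bad luck. The horse came back with a second one, and they called it good luck. His son went riding, fell and was lamed: bad luck. Then war broke out, and the lame son was spared.* (Retold from the *Huainanzi*.)

In this story the verdict keeps changing because things keep happening. Suppose instead that nothing happens except that the verdict is spoken. One question is asked repeatedly, and each time it is answered truthfully and in public. If the question concerns what the audience knows, one answer can change the next, as with the Moore sentence $p\wedge\neg\Box p$. But an answer only discards possibilities, so one may expect the answers to settle.

Ågotnes, van Ditmarsch and Wang (2018) studied the string of truth values that a formula takes under its own repeated announcement. We call such a string a *history*. For believed announcements, which may be lies, they found a formula that has every binary string as a history. For truthful announcements on S5 models, they found $\varphi$ and $\psi$ such that repeating $\varphi$ makes $\psi$ oscillate. They conjectured that repeatedly announcing *whether* $\varphi$ cannot make $\varphi$ itself oscillate (question (ii) of their Section 7). They also asked which patterns a formula can impose on all models.

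Both questions are instances of a more general one: **which sets of strings are the set of histories of a formula?** With at least two agents, we answer this for the histories that never stabilize. There are two evident constraints. A tail of a history is a history, and failure to be a history can be detected by a finite computation. We prove that there are no others. So the conjecture fails, and truthful answers produce the same sets of oscillations as lies do. For instance, one formula can oscillate only by strict alternation, and another only non-computably.

The closest later work is by Yamada. He refuted and corrected the other conjecture of Ågotnes et al., on $\sigma$-valid formulas (2026a), studied eventual truth and falsity (2026b), and showed that truth, belief and possibility can jointly follow any prescribed string under believed announcement (2026c). Those results treat particular laws, or choose a model for a given string. To our knowledge, the conjecture on announcement whether has remained open.

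Tilings were first used for iterated announcements by Miller and Moss (2005), to prove undecidability. Klein and Rendsvig (2017) simulate Turing machines by iterated action models. Our main theorem resembles the simulation of effective subshifts by multidimensional tilings (Hochman 2009; Durand, Romashchenko and Shen 2012; Aubrun and Sablik 2013), although we do not use those results. The new difficulty is that we have no control over the initial model or the actual state. Moreover, under announcement whether, a state survives only by giving the same answer as the actual state. Every part of the machinery must therefore predict the current answer.

Section 2 fixes the logic and Section 3 states the results. Section 4 gives a small counterexample to the conjecture. Section 5 proves the main theorem, Section 6 adds common knowledge, and Section 7 treats finite-state sets of histories.

## 2 Truthful and believed announcements

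Let $A$ be a finite set of agents. Unless stated otherwise, it contains two distinct agents $a$ and $b$. We put $\bar a=b$ and $\bar b=a$. There are countably many propositional variables.

**Definition 1 (Languages).** The language $\mathcal L$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi\mid[\varphi]\varphi .$$
The language $\mathcal L^*$ also has common knowledge operators $\Box^*_G$ for $G\subseteq A$. The duals are written $\Diamond_i$ and $\Diamond^*_G$.

**Definition 2 (Models and semantics).** A model is a Kripke model $M=(S,R,V)$. It is in K45 if all $R_i$ are transitive and euclidean, in KD45 if they are also serial, and in S5 if they are equivalence relations. The operator $\Box_i$ quantifies over $R_i$, and $\Box^*_G$ over the transitive closure of $\bigcup_{i\in G}R_i$. Finally, $M,s\models[\varphi]\psi$ iff $M|\varphi,s\models\psi$, where $M|\varphi$ results from deleting all arrows into states that falsify $\varphi$.

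This is the believed announcement of Gerbrandy and Groeneveld (1997). The truthful announcement of Plaza (1989) deletes the falsifying states themselves. Its result is a generated submodel of $M|\varphi$, so the two agree at the remaining states.

We can therefore describe any repetition of announcements by a chain $S=S_0\supseteq S_1\supseteq\cdots$ of *surviving* states. Truth *at stage $t$* is truth in the model $M_t$ with relations $R_i\cap(S\times S_t)$.

Announcements can be effectively eliminated from $\mathcal L$. Hence on K45, KD45 and S5 this language is compact, decidable and has the finite model property (see Halpern and Moses 1992 for the static logics).

An *$i$-cluster* of a K45 model is a set $R_i(x)$, considered together with the agent $i$. If $y\in R_i(x)$ then $R_i(y)=R_i(x)$. At each stage, the value at $x$ of a Boolean combination of formulas $\Box_i\chi$ depends only on $R_i(x)$. We regard it as a property of that cluster.

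## 3 Histories of repeated announcements

### 3.1 Terminology

Infinite binary strings are written $\sigma=\sigma_0\sigma_1\cdots$, with 1 for true and 0 for false. A string is *stable* if it is eventually constant. The set of unstable strings is $\mathcal U$.

**Definition 3 (Histories).** Each of the following sets collects the strings $\sigma$ obtained from all pointed models $(M,s)$ of the indicated class.

- $W(\varphi)$, *announcement whether*, on S5. Here $\sigma_t$ is the value of $\varphi$ at $s$ at stage $t$, and $S_{t+1}$ consists of the states of $S_t$ where $\varphi$ has that value.
- $T(\varphi,\psi)$, *announcement that*, on S5. Here $S_{t+1}$ consists of the states of $S_t$ where $\varphi$ is true at stage $t$. We require that $s$ survives forever, and $\sigma_t$ is the value of $\psi$ at $s$.
- $B(\varphi)$, *believed announcement*, on K45. The sets $S_t$ are as for $T$, but $s$ need not survive, and $\sigma_t$ is the value of $\varphi$ at $s$.
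- $B^c(\varphi)$, *consistent believed announcement*. This is as for $B$, with the requirement that for every $t$ the submodel of $M_t$ generated by $s$ is in KD45.

In the terminology of Ågotnes et al., $\sigma\in B(\varphi)$ says that $\varphi$ is $\sigma$-satisfiable in K45. Membership in $B^c(\varphi)$ implies believable $\sigma$-satisfiability in KD45, which demands consistent beliefs only at $s$. Seriality of generated submodels after an update was studied by Aucher (2008).

**Definition 4 (Subshifts).** A set $X\subseteq\{0,1\}^\omega$ is *shift-invariant* if it is closed under deleting the first digit. It is a *subshift* if it is also topologically closed. It is *effectively closed* if some Turing machine, given $\sigma$ on an input track, halts exactly when $\sigma\notin X$. An *effective subshift* is an effectively closed subshift.

Equivalently, an effective subshift is the set of strings avoiding a recursively enumerable list of finite words.

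### 3.2 Overview of results

**Proposition 5.** There is a two-agent formula $\varphi$ of modal depth 2 with $W(\varphi)=\{0,1\}^\omega$.

*Proof.* See Section 4. ∎

Both parameters are optimal. The value at $s$ of a formula of depth 1 can change only when one of the finitely many valuations of its variables disappears from a cluster $R_i(s)$. So its histories are stable. With one agent, every formula is equivalent on K45 to one of depth at most 1.

**Theorem 6 (Characterization of histories).** Assume at least two agents, and let $\varphi,\psi$ range over $\mathcal L$.

(a) The sets $W(\varphi)\cap\mathcal U$ are exactly the sets $X\cap\mathcal U$ with $X$ an effective subshift.

(b) The sets $T(\varphi,\psi)$ are exactly the effective subshifts.

(c) The sets $B(\varphi)\cap\mathcal U$ are exactly the sets in (a).

(d) The sets $B^c(\varphi)$ are exactly the effective subshifts that contain $1^\omega$ or are empty.

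In each case, announcement-free formulas of modal depth at most 4 can be computed from a machine for the subshift.

*Proof.* See Section 5. ∎

**Theorem 7 (Common knowledge).** Assume at least two agents. If $\varphi,\psi$ range over $\mathcal L^*$, then (a), (b) and (c) hold with "shift-invariant lightface $\Sigma^1_1$ set" in place of "effective subshift".

*Proof.* See Section 6. ∎

For example, the unstable histories of some formula of $\mathcal L^*$ are exactly the strings in which 1 has limiting frequency $1/2$. This is impossible in $\mathcal L$, since a closed set containing those strings contains all strings.

The restriction to $\mathcal U$ in (a) is necessary, because stable histories obey further constraints. We determine them in the finite-state case. A *residual* of $X$ is a nonempty set $X_w=\{\tau:w\tau\in X\}$, where $w$ is a finite word. A subshift is *sofic* if it has finitely many residuals. A *full tree* is a finite nonempty prefix-closed set of binary words in which each word has zero or two children. A *bundle* is a set $\{\ell\,c_\ell^{\,\omega}:\ell\text{ is a leaf}\}$, given by a full tree and a digit $c_\ell$ for each leaf.

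**Theorem 8 (Finite-state sets).** Assume at least two agents. A nonempty sofic subshift equals $W(\varphi)$ for some $\varphi\in\mathcal L$ iff each of its residuals

(a) contains a bundle, and

(b) either contains strings with both first digits, or is $\{0^\omega\}$ or $\{1^\omega\}$.

*Proof.* See Section 7. ∎

Thus the set of strings avoiding 11 is not of the form $W(\varphi)$. The set of strings in which 11 is followed only by zeros is of that form.

**Corollary 9.** Assume at least two agents.

(a) For some $\varphi\in\mathcal L$, the set $W(\varphi)\cap\mathcal U$ is nonempty and has no computable member.

(b) Deciding whether $\varphi\in\mathcal L$ has an unstable history is $\Sigma^1_1$-complete. This holds for announcement whether on S5, and for believed announcement on K45 and on KD45.

*Proof.* (a) There is a nonempty effective subshift with no computable member (Cenzer, Dashti and King 2008). All its members are unstable. Apply Theorem 6(a).

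(b) The histories form an effectively closed set uniformly in $\varphi$ (Section 5.1), which gives the upper bound. For hardness, we use that existence of an infinite branch in a primitive recursive tree on $\mathbb N$ is $\Sigma^1_1$-complete (Rogers 1967). Code nodes by positive integers. Forbid the word 11, and forbid $10^m10^n1$ unless $m$ codes a node of the tree and $n$ one of its children. The resulting effective subshift has an unstable member iff the tree has an infinite branch. Apply Theorem 6(a) and (c). The case of KD45 follows because Section 5.5 realizes the required histories in KD45 models. ∎

## 4 An unstable formula for knowledge

All our models come from rooted trees. Assign the nodes at even depth to $a$ and the others to $b$. The *edge model* of the tree has the edges as its states. Two edges are indistinguishable for $i\in\{a,b\}$ iff they have the same endpoint belonging to $i$. Any other agents get the identity relation. This is an S5 model, and its $a$- and $b$-clusters correspond to the nodes.

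Consider the formulas
$$\begin{aligned}
\alpha&:=\Box_bq\vee\Box_a\neg q,\\
\beta&:=\big(q\wedge\Diamond_a(p\wedge\Box_bq)\big)\vee\big(\neg q\wedge\Diamond_b(p\wedge\Box_a\neg q)\big),\\
\varphi&:=\neg\alpha\leftrightarrow\beta .
\end{aligned}$$

Given $\sigma$, take a tree whose nodes carry *heights* $h\le\omega$. The root has height $\omega$ and one child of each height $\le\omega$. Any other node of height $h$ has one child of each height $<h$. (Announcements that peel such a tree also occur in Yamada 2026b.) The *index* of an edge is the height of its lower end. Make $q$ true at the edges whose upper end belongs to $a$. Make $p$ true at the edges of finite index $u$ with $\sigma_u=1$. Let $s$ be the edge of index $\omega$.

We show by induction that $S_t$ consists of the edges of index at least $t$. Assume this for $t$. Then $\alpha$ holds at a surviving edge iff no edge directly below it survives, that is, iff its index is $t$. The upper end of every surviving edge has a downward edge of index $t$, and $\beta$ reports the value of $p$ there. So $\beta$ has value $\sigma_t$ at *all* surviving edges.

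Hence $\varphi$ has value $\sigma_t$ exactly at the surviving edges of index greater than $t$, and $s$ is one of them. The answer at stage $t$ is therefore $\sigma_t$, and announcing it removes exactly the edges of index $t$. This proves Proposition 5.

## 5 Characterization of the histories

### 5.1 The conditions are necessary

Write $\sigma_t(\chi)$ for $\chi$ if $\sigma_t=1$ and for $\neg\chi$ otherwise. In each case of Definition 3, $\sigma$ is a history iff a set $\Theta(\sigma)$ is satisfiable in the relevant class. It consists of the following formulas, for all $t\ge0$:

- for $W$, the formulas $[\sigma_0(\varphi)]\cdots[\sigma_{t-1}(\varphi)]\sigma_t(\varphi)$;
- for $T$, the formulas $[\varphi]^t(\varphi\wedge\sigma_t(\psi))$;
- for $B$, the formulas $[\varphi]^t\sigma_t(\varphi)$;
- for $B^c$, those for $B$ and all $[\varphi]^t\Box_{i_1}\cdots\Box_{i_k}\Diamond_j\top$ with $k\ge0$.

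By compactness and decidability, a machine that searches for an unsatisfiable finite subset of $\Theta(\sigma)$ halts iff $\sigma$ is not a history. So all four sets are effectively closed. The same argument applies to believed announcement with initial models in KD45.

The four sets are shift-invariant. Indeed, the restriction of an S5 model to $S_1$ is in S5, and $M_1$ is in K45 if $M$ is.

Finally, suppose $(M,s)$ witnesses that $B^c(\varphi)\neq\emptyset$. An $a$-successor of $s$ at stage $n$ satisfies $\varphi$ at all earlier stages, and generates a serial submodel at all stages up to $n$. So every finite subset of $\Theta(1^\omega)$ is satisfiable, and $1^\omega\in B^c(\varphi)$.

### 5.2 Tiles

For the converse, fix an effective subshift $X$. We use the classical encoding of computations by tilings (see Büchi 1962).

A *tile system* is a finite set $\Gamma$ of tiles, each with a digit, together with a subset of *initial* tiles and two relations, *fits to the right of* and *fits on top of*. A tile can fit on top of another only if their digits agree. A *row for $\sigma$* is a sequence of tiles with digits $\sigma_0,\sigma_1,\dots$, each fitting to the right of its predecessor. A *tiling for $\sigma$* is an infinite sequence of such rows, each fitting position by position on top of its predecessor.

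**Lemma 10.** From a machine for an effectively closed set $X$ one can compute a tile system such that:

(a) if a tiling for $\sigma$ has an initial tile at position 0 of its first row, then $\sigma\in X$;

(b) if $\sigma_m\sigma_{m+1}\cdots\in X$, then some tiling for $\sigma$ has an initial tile at position $m$ of its first row;

(c) every $\sigma$ has a tiling.

*Proof.* Let the machine be deterministic, with one right-infinite tape that has a read-only input track. Its first cell is permanently marked, and no instruction moves left from a marked cell.

A cell is described by its input symbol, its work symbol, its mark if any, and the control state if the head is there. Call it *blank* if it has a blank work symbol, no mark and no head. The next description of a cell is a function $F(u,v,w)$ of its own description $v$ and those of its neighbours. This function preserves the input symbol and ignores $u$ when $v$ is marked.

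A tile is a tuple $(u,v,w,e)$ where $v$ has no halting state, $e\in\{0,1\}$, and $w$ is blank if $e=1$. Its digit is the input symbol of $v$. It is initial if $e=1$ and $v$ is the first cell of an initial configuration. The tile $(u',v',w',e')$ fits to its right if $u'=v$, $v'=w$ and $e\le e'$. It fits on top if $v'=F(u,v,w)$.

In (a), the components $v$ of the first row form the initial configuration on input $\sigma$. The later rows form the later configurations, and none is halting. For (b), run the machine on the cells from $m$ onwards and leave the earlier cells blank, including a dummy cell $-1$. Put $e=1$ exactly at the positions $\ge m$ of the first row. For (c), leave all cells blank. ∎

### 5.3 The formulas

As in Section 4, a cluster will display a sequence of symbols over time, but now the symbols are tiles. Neighbouring clusters compare what they display. A formula cannot tell how many announcements have already been made, so a new computation is started at every stage.

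Using finitely many variables, give each state exactly one *home* in $\{a,b\}$ and exactly one *kind* in
$$\Gamma\cup\{\mathit{start},\mathit{step},\mathit{relay},\mathit{idle}\}.$$
States with a kind in $\Gamma$ are *tile states*. States of kind start, step or relay are *links*. Relays matter only in Section 6, and idle states only for believed announcements. The Boolean formulas $\mathit{home}_i$, $\mathit{tile}$, $\mathit{idle}$ and so on express these labels, and $\mathit{one}$ holds at the tile states with digit 1.

From now on, clusters are $a$- or $b$-clusters. The *residents* of an $i$-cluster are its members with home $i$. The *other cluster* of a member $y$ is $R_{\bar i}(y)$. The *home cluster* of a state $y$ with home $i$ is $R_i(y)$.

Put $\langle i\rangle\chi:=\Diamond_i(\mathit{home}_i\wedge\chi)$. With $i$ ranging over $\{a,b\}$, define
$$\begin{aligned}
\mathit{spent}_i&:=\neg\langle i\rangle\mathit{tile},\\
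\mathit{due}&:=\mathit{tile}\wedge\textstyle\bigvee_i(\mathit{home}_i\wedge\mathit{spent}_{\bar i}),\\
\mathit{next}&:=\mathit{tile}\wedge\neg\mathit{due}\wedge\textstyle\bigvee_i\big(\mathit{home}_i\wedge\neg\langle\bar i\rangle(\mathit{tile}\wedge\neg\mathit{due})\big),\\
\mathit{out}_i&:=\langle i\rangle(\mathit{due}\wedge\mathit{one}),\\
\mathit{digit}&:=\textstyle\bigvee_i(\mathit{home}_i\wedge\mathit{out}_i),\\
\mathit{clean}&:=\Box_a\neg\mathit{idle}\wedge\Box_b\neg\mathit{idle}.
\end{aligned}$$
The *output* of an $i$-cluster is the value of $\mathit{out}_i$. A spent cluster stays spent and has output 0. A due state stays due.

Conditions on a cluster at a given stage always refer to its surviving members. A cluster *shows* $(\gamma,\delta)$ if the set of kinds of its due residents is $\{\gamma\}$ and that of its next residents is $\{\delta\}$. It is *ok* if it shows a pair $(\gamma,\delta)$ with $\delta$ fitting to the right of $\gamma$, and the following hold.

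- **(K1)** Every link in it, and every next resident, satisfies $\mathit{out}_a\leftrightarrow\mathit{out}_b$.
- **(K2)** The other cluster of every link in it shows some pair.
- **(K3)** It has a resident step link. The other cluster of every such link shows a pair whose first tile fits on top of $\gamma$.
- **(K4)** It has a resident start link whose other cluster shows a pair whose first tile is initial.
- **(K5)** All its members are clean.

Showing a given pair is expressed by a formula of depth 3. As $\Gamma$ is finite, being ok is expressed by a Boolean combination $\mathit{ok}_i$ of $\Box_i$-formulas of depth at most 4. Put
$$\begin{aligned}
\mathit{stay}&:=\mathit{tile}\to\big(\neg\mathit{due}\wedge\textstyle\bigvee_i(\mathit{home}_i\wedge\mathit{ok}_i)\big),\\
\varphi_W&:=\mathit{stay}\leftrightarrow\mathit{digit},\\
\varphi_T&:=\mathit{stay}\wedge\neg\mathit{spent}_a\wedge\neg\mathit{spent}_b,\\
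\varphi_B&:=\varphi_T\wedge\mathit{clean}\wedge(\mathit{idle}\to\mathit{digit}).
\end{aligned}$$
We will announce whether $\varphi_W$, announce that $\varphi_T$ while observing $\mathit{digit}$, and make believed announcements of $\varphi_B$.

Call a cluster *obedient* at stage $t$ if:

- **(O1)** each of its surviving resident tile states belongs to $S_{t+1}$ iff it satisfies $\mathit{stay}$;
- **(O2)** if it is ok, all its surviving links belong to $S_{t+1}$.

By (O1):

> (†) A cluster that is obedient but not ok at stage $t$ is spent from stage $t+1$ onwards.

**Lemma 11.** Under announcement of $\varphi_T$ or $\varphi_B$, every cluster is obedient. Under announcement whether $\varphi_W$, every cluster whose output equals the current answer is obedient.

*Proof.* Both $\varphi_T$ and $\varphi_B$ imply $\mathit{stay}$. Conversely, a resident tile state satisfying $\mathit{stay}$ lies in an ok cluster and is not due. So neither of its clusters is spent, and it is clean by (K5). It therefore satisfies both formulas. So does a link in an ok cluster, by (K2) and (K5).

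If $\mathit{digit}$ has value $x$ at a state, then $\varphi_W$ has value $x$ there iff $\mathit{stay}$ holds. This applies to the residents of a cluster with output $x$. If the cluster is ok, it also applies to all its links, by (K1). Links always satisfy $\mathit{stay}$. ∎

### 5.4 There are no unwanted histories

Call a cluster *faithful to $\sigma$* if at every stage $t$ it is ok and has output $\sigma_t$.

**Lemma 12.** Consider a K45 model and a chain $(S_t)$ such that, for every $t$, all clusters with output $\sigma_t$ at stage $t$ are obedient at that stage. Let $C$ be faithful to $\sigma$. Then:

(a) there is a row $r$ for $\sigma$ such that $C$ shows $(r(t),r(t+1))$ at each stage $t$;

(b) every link in $C$ survives forever, and its other cluster is faithful to $\sigma$;

(c) $\sigma\in X$.

*Proof.* (a) Let $C$ show $(\gamma_t,\delta_t)$ at stage $t$. The digit of $\gamma_t$ is the output $\sigma_t$. It remains to prove $\delta_t=\gamma_{t+1}$.

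Take a next resident $y$ at stage $t$. It has kind $\delta_t$ and survives by (O1). Its other cluster has output $\sigma_t$ by (K1), and so is obedient. All resident tile states of that cluster are due, so all are removed. Thus $y$ is due at stage $t+1$, and its kind is $\gamma_{t+1}$.

(b) The link survives by (O2). By (K1), its other cluster has output $\sigma_t$ at each stage $t$, and so is always obedient. By (K2) it is never spent. By (†) it is always ok.

(c) By (K4) at stage 0 and (b), some faithful cluster has a row beginning with an initial tile. Every faithful cluster has a resident step link. This link survives forever, so (K3) applies to it at all stages. Hence the row of its other cluster, which is faithful, fits on top of the given row. Iterating gives a tiling as in Lemma 10(a). ∎

By Lemma 11, Lemma 12 applies to $\varphi_T$ and $\varphi_B$ with any $\sigma$. It applies to $\varphi_W$ when $\sigma$ is the string of answers. Let $s$ be the actual state and $C$ its home cluster.

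**Announcement whether.** Let the history $\sigma$ be unstable. As the model is in S5, $s$ is a resident of $C$. We claim that $s$ always satisfies $\mathit{stay}$.

Suppose it does not at stage $t$. Then $s$ is a tile state. All residents of $C$ agree on $\mathit{digit}$, so those that survive this stage are exactly those falsifying $\mathit{stay}$. In particular, $C$ loses all its resident links, and by (K3) it is never ok again.

From then on, all remaining residents falsify $\mathit{stay}$, give the same answer as $s$, and survive. Since due states stay due, the output of $C$ can change at most once more. The answer is the negation of that output, so $\sigma$ is stable. This contradiction proves the claim.

By the claim, $C$ has output $\sigma_t$ at every stage $t$, and so is always obedient. If it ever failed to be ok, (†) would make $\sigma$ end in zeros. So $C$ is faithful to $\sigma$, and
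$$W(\varphi_W)\cap\mathcal U\subseteq X .$$

**Announcement that.** If $s$ satisfies $\varphi_T$ forever, then $C$ is never spent, and by (†) it is always ok. So $C$ is faithful to its own string of outputs, which is the history of $\mathit{digit}$ at $s$. Hence
$$T(\varphi_T,\mathit{digit})\subseteq X .$$

**Believed announcement.** A cluster that contains a surviving idle state, or is spent, loses all its members in the next update, because they all falsify $\varphi_B$.

Suppose that $\mathit{clean}\wedge\mathit{ok}_a\wedge\mathit{ok}_b$ fails at $s$ at some stage. By this observation and (†), one of $R_a(s)$ and $R_b(s)$ eventually has no surviving members. Then the history ends in zeros, and the consistency requirement of $B^c$ fails.

Otherwise $C$ is faithful to its own string of outputs, which therefore lies in $X$. In this case $\varphi_B$ agrees at $s$ with $\mathit{idle}\to\mathit{digit}$ at every stage. So the history is that string of outputs or $1^\omega$. Hence
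$$B(\varphi_B)\cap\mathcal U\subseteq X,\qquad B^c(\varphi_B)\subseteq X\cup\{1^\omega\},$$
and $B^c(\varphi_B)$ is empty if $X$ is.

### 5.5 Every member of $X$ is a history

Let $\sigma\in X$, and let $\mathcal R$ be the set of rows occurring in tilings for $\sigma$. For each $r\in\mathcal R$ choose $r^\uparrow\in\mathcal R$ fitting on top of it. For each $m$ choose $r_m\in\mathcal R$ with an initial tile at position $m$. This is possible by shift-invariance and Lemma 10(b).

Build a tree whose nodes carry a row in $\mathcal R$ and a height $h\le\omega$. The root carries $(r_0,\omega)$. A node carrying $(r,h)$ has the following downward edges, each to a new node:

- for each $u<h$, an edge of kind $r(u)$ to $(r,u)$, called a tile edge of *index* $u$;
- a step edge to $(r^\uparrow,h)$;
- for each $m$, a start edge to $(r_m,h)$.

Take the edge model. The home of an edge is the agent of its upper end. Let $s$ be the step edge at the root. For each of the three kinds of announcement we prove:

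> $(I_t)$ The surviving tile edges at stage $t$ are those of index at least $t$. Every link between nodes of height greater than $t$ is in $S_t$.

This is clear for $t=0$. Assume $(I_t)$. A node is spent iff its height is at most $t$. So a surviving tile edge is due iff its index is $t$, and next iff its index is $t+1$. Every node of height greater than $t$ therefore has output $\sigma_t$.

A node $(r,h)$ with $h>t+1$ shows $(r(t),r(t+1))$, and we check that it is ok. Conditions (K1) and (K2) hold because links join nodes of equal height and the next edge leads to height $t+1$. Condition (K3) holds by the choice of $r^\uparrow$, and (K4) by that of $r_t$. Condition (K5) holds because no edge is idle.

Both ends of $s$ have height $\omega$. So at $s$ the formulas $\varphi_T$ and $\varphi_B$ are true, while $\mathit{digit}$ and $\varphi_W$ have value $\sigma_t$. By Lemma 11, in all three cases the nodes of height greater than $t$ are obedient.

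The tile edges of index $t$ are thus removed. A tile edge of larger index has an upper end of height greater than $t+1$, and survives by (O1). Links between nodes of height greater than $t+1$ survive by (O2). This proves $(I_{t+1})$. It also proves $\sigma\in W(\varphi_W)$ and $\sigma\in T(\varphi_T,\mathit{digit})$.

For believed announcement, add an idle state $s^*$ with home $a$, with $R_i(s^*)=R_i(s)$ for all $i$, and with no incoming arrows. This changes nothing at the other states. At stage $t$ the value of $\varphi_B$ at $s^*$ is $\sigma_t$. Every agent still has an arrow from $s^*$ to $s$, and every other state reachable from $s^*$ survives and is reflexive. So $\sigma\in B^c(\varphi_B)\subseteq B(\varphi_B)$.

Together with Sections 5.1 and 5.4, this proves Theorem 6. It also shows that, for unstable $\sigma$, the formula $\varphi_B$ is believable $\sigma$-satisfiable on KD45 in the sense of Ågotnes et al. exactly when $\sigma\in X$.

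## 6 Common knowledge

We now prove Theorem 7. Shift-invariance follows as before.

For the upper bound, $\mathcal L^*$ translates into $L_{\omega_1\omega}$. By the downward Löwenheim–Skolem theorem, a satisfiable $\Theta(\sigma)$ has a countable model. A set of natural numbers can code such a model together with the values of all formulas after all finite sequences of announcements. Being a correct code that satisfies $\Theta(\sigma)$ is an arithmetical condition on the code and $\sigma$. So the histories form a $\Sigma^1_1$ set.

Conversely, let $X$ be shift-invariant and $\Sigma^1_1$. In the normal form for $\Sigma^1_1$ sets (Rogers 1967), code the witness $f\in\mathbb N^{\mathbb N}$ by $0^{f(0)}10^{f(1)}1\cdots$. This gives an effectively closed set $P$ of pairs with
$$X=\{\sigma:(\sigma,\eta)\in P\text{ for some }\eta\text{ with infinitely many 1s}\}.$$

The proof of Lemma 10 works for any finite input alphabet, so we can apply it to $P$. Each tile now has a digit, from $\sigma$, and a *signal*, from $\eta$. Let $\mathit{flash}$ hold at the due states with signal 1. Keep all the definitions of Section 5.3, but add two conditions for a cluster showing $(\gamma,\delta)$ to be ok.

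- **(K6)** If the other cluster of a relay in it shows a pair whose first tile has signal 1, then $\gamma$ or $\delta$ has signal 1.
- **(K7)** Some relay in it satisfies $[\mathit{relay}\vee\mathit{flash}]\Diamond^*_{\{a,b\}}\mathit{tile}$.

Condition (K7) says that a finite path of relays leads to a flash state. Its announcement is true where it is made, so it may be read as either truthful or believed. Lemma 11 and Lemma 12(a),(b) hold with the same proofs.

**Lemma 13.** Under the assumptions of Lemma 12, the row of a faithful cluster has infinitely many signals 1.

*Proof.* Let $C$ be faithful and fix $t$. Follow the path given by (K7) at stage $t$ up to its first tile state $y$. We obtain clusters $C=C_0,\dots,C_k$, where $C_{j+1}$ is the other cluster of a relay in $C_j$, and $y\in C_k$. All of them are faithful, by Lemma 12(b).

The state $y$ is due and has signal 1. It is a resident of $C_k$, since otherwise $C_k$ would be spent. So the row of $C_k$ has signal 1 at position $t$. The relays involved survive forever. Applying (K6) $k$ times gives a signal 1 in the row of $C$ at a position between $t$ and $t+k$. ∎

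The proof of Lemma 12(c) now gives $(\sigma,\eta)\in P$, where $\eta$ is the string of signals of a faithful cluster. By Lemma 13, $\sigma\in X$. The rest of Section 5.4 is unchanged.

In Section 5.5, let $\mathcal R$ consist of the rows of tilings for pairs $(\sigma,\eta)$ in which $\eta$ has infinitely many 1s. The rows $r_m$ exist: take a witness for $\sigma_m\sigma_{m+1}\cdots\in X$ and prefix it with $m$ zeros.

For $r\in\mathcal R$ with signals $\eta$, Lemma 10(c) gives $r'\in\mathcal R$ with signals $\eta'_t=\max(\eta_t,\eta_{t+1})$. Give every node $(r,h)$ one more downward edge, a relay to $(r',h)$.

Assume $(I_t)$ and $h>t+1$. Condition (K6) holds at both ends of this relay, since $\eta'_t=\max(\eta_t,\eta_{t+1})$ and $\eta_t\le\eta'_t$. After descending $k$ relays, the signal at position $t$ is $\max(\eta_t,\dots,\eta_{t+k})$. This is 1 for large $k$, so (K7) holds. The induction therefore goes through, and Theorem 7 follows.

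## 7 Finite-state sets of histories

### 7.1 The conditions are necessary

Let $X=W(\varphi)$, and let $(M,s)$ have a history beginning with a word $w$ of length $n$. Every state of $S_n$ has a history beginning with $w$, continued by its history in the restriction of $M$ to $S_n$.

If all strings of $X_w$ begin with $c$, then $\varphi$ has value $c$ throughout $S_n$. Nothing is removed, so the history continues with $c^\omega$. This proves condition (b) of Theorem 8.

For (a), choose $M$ finite. The histories of the states of a finite model form a bundle, by induction on its size. Either $\varphi$ is constant on the model, giving $\{c^\omega\}$, or it splits the model into two smaller ones. Apply this to the restriction of $M$ to $S_n$.

### 7.2 The formula

Let $X$ satisfy the conditions of Theorem 8. Now a cluster that detects an error must still continue with a string allowed by $X$. We give it a reserve of states with which to play out a bundle.

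Call a residual *open* if it has strings with both first digits. Write $qx$ for the residual of $q$ after the digit $x$. Every residual is a closed subset of $X$. If $X$ is not open, then $\top$ or $\bot$ will do, so assume it is. Since $X$ contains a bundle and is shift-invariant, we can fix $c$ with $c^\omega\in X$.

For each open $q$, join bundles contained in $q0$ and $q1$. This gives a bundle inside $q$ whose full tree $D_q$ has more than one node. A *plan* is a function $f$ choosing a leaf $f(q)$ of $D_q$ for every open $q$. The set $\Phi$ of plans is finite. For a nonempty word $u\in D_q$, put
$$\Phi(q,u)=\{f\in\Phi:u\text{ is a prefix of }f(q)\}.$$
This is a nonempty proper subset of $\Phi$. It determines $q$, the only coordinate it restricts. It also determines $u$, since distinct nodes of a full tree have distinct sets of leaves below them.

Label each state with a home and a plan. Label it also as either a *reserve* or a *timer*. A timer has a *tag* $(q,x)$, with $q$ open and $x$ a digit. Define due and next as in Section 5.3, with timers in place of tile states.

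A cluster is *active* if every plan occurs among its resident reserves. An active cluster *reads* $(q,x)$ if it has due residents and all of them have that tag. It is then *regular* if, in addition:

- the plans of its due residents form the set $\Phi(q,1-x)$;
- it has next residents, and they all have one tag, of the form $(qx,x')$;
- the other cluster of each resident timer that is not due is active and reads $(q,x)$.

For an inactive cluster, take the set of plans of its resident reserves, or of its resident timers if it has no such reserves. The cluster is *at* $(q,u)$ if this set is $\Phi(q,u)$.

The value of $\varphi$ at a state with plan $f$, its *answer*, is determined from its home cluster as follows.

1. The cluster is active and reads $(q,x)$. Due timers answer $1-x$ and other timers answer $x$. Reserves answer $x$ if the cluster is regular, and otherwise the first digit of $f(q)$.
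2. The cluster is active and reads nothing. The answer is the first digit of $f(X)$.
3. The cluster is at $(q,u)$. If $u$ is a leaf of $D_q$, the answer is its digit $c_u$. Otherwise the answer is 1 iff $u1$ is a prefix of $f(q)$.
4. In all other cases the answer is $c$.

These conditions involve finitely many labels and bounded modal depth, so they define a formula of $\mathcal L$.

### 7.3 Its histories

**Every history is in $X$.** Let $C$ be the home cluster of the actual state. In case 4, all residents give the same answer and survive, so the history is $c^\omega$.

If $C$ is at $(q,u)$ and $u$ is not a leaf, then after the answer $y$ it is at $(q,uy)$. At a leaf, all residents survive and answer $c_u$ forever. So from $(q,u)$ the remaining history $\tau$ satisfies $u\tau\in q$. This also settles case 2, where after the answer $y$ the cluster is at $(X,y)$.

Suppose finally that $C$ is active and reads $(q,x)$. There are three possibilities.

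- $C$ is not regular. After the answer $y$, its reserves have the plans $\Phi(q,y)$, so it is at $(q,y)$.
- $C$ is regular and the answer is $1-x$. Exactly its due residents survive, so it is at $(q,1-x)$.
- $C$ is regular and the answer is $x$. Exactly its due residents are removed. In the other cluster of each remaining resident timer, rule 1 removes the due resident timers and keeps the others. So the residents of $C$ that become due are exactly the next ones. Thus $C$ is active and reads $(qx,x')$.

If one of the first two possibilities eventually occurs, the history lies in $q$ by the preceding paragraph. If the third occurs forever, every prefix of the history is a prefix of a member of the closed set $q$. Either way, the history lies in $q\subseteq X$.

**Every member of $X$ is a history.** Let $\sigma\in X$, and let $q_t$ be the residual after its first $t$ digits. It suffices to realize $\sigma_0\cdots\sigma_{n-1}$ whenever $n\ge1$ and $q_0,\dots,q_{n-1}$ are open. For if all $q_t$ are open, we can use that $W(\varphi)$ is closed. If $q_n$ is the first that is not open, then by (b) the only member of $X$ with that prefix is $\sigma$, and we already know $W(\varphi)\subseteq X$.

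Take a tree with a root of height $n$. A node of height $h$ has, for each plan, a reserve edge to a childless node. For each $u<h$ and each plan in $\Phi(q_u,1-\sigma_u)$, it has a timer edge of index $u$ and tag $(q_u,\sigma_u)$, leading to a node of height $u$. Form the edge model with homes as before. Let $s$ be a reserve edge at the root for which $f(q_{n-1})$ begins with $\sigma_{n-1}$.

We claim that at each stage $t<n$ the surviving timers are those of index at least $t$, and all resident reserves of nodes of height greater than $t$ survive. Assume this at stage $t$. Nodes of height greater than $t$ are then active and read $(q_t,\sigma_t)$. Among them, the regular ones are those of height greater than $t+1$.

So $s$ answers $\sigma_t$, by regularity if $t<n-1$ and by its plan if $t=n-1$. Rule 1 then gives the claim at the next stage. This proves Theorem 8.

## 8 Conclusions

With two agents, repeatedly answering one question truthfully need not produce a settled answer. The oscillations allowed by one formula are constrained only by shift-invariance and effective closure. Allowing lies on K45 models does not enlarge this class of sets, whereas common knowledge replaces effective closure by $\Sigma^1_1$-definability.

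We have not described the full sets $W(\varphi)$, stable strings included, beyond the sofic case. Our constructions also depend on introspection, since the members of a cluster must all see the same error. Which sets of unstable histories arise on arbitrary Kripke models is not settled here.

## References

Ågotnes, T., van Ditmarsch, H. and Wang, Y. (2018). True lies. *Synthese* 195. arXiv:1606.08333.

Aubrun, N. and Sablik, M. (2013). Simulation of effective subshifts by two-dimensional subshifts of finite type. *Acta Applicandae Mathematicae* 126.

Aucher, G. (2008). Consistency preservation and crazy formulas in BMS. In *Logics in Artificial Intelligence (JELIA 2008)*. Springer.

Büchi, J. R. (1962). Turing-machines and the Entscheidungsproblem. *Mathematische Annalen* 148.

Cenzer, D., Dashti, S. A. and King, J. L. F. (2008). Computable symbolic dynamics. *Mathematical Logic Quarterly* 54.

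Durand, B., Romashchenko, A. and Shen, A. (2012). Fixed-point tile sets and their applications. *Journal of Computer and System Sciences* 78.

Gerbrandy, J. and Groeneveld, W. (1997). Reasoning about information change. *Journal of Logic, Language and Information* 6.

Halpern, J. Y. and Moses, Y. (1992). A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54.

Hochman, M. (2009). On the dynamics and recursive properties of multidimensional symbolic systems. *Inventiones Mathematicae* 176.

Klein, D. and Rendsvig, R. K. (2017). Turing completeness of finite, epistemic programs. arXiv:1706.06845.

Miller, J. S. and Moss, L. S. (2005). The undecidability of iterated modal relativization. *Studia Logica* 79.

Plaza, J. (1989). Logics of public communications. In *Proceedings of the 4th ISMIS*. Reprinted in *Synthese* 158 (2007).

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

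Yamada, E. (2026a). Classification of $\sigma$-validity in iterated announcements. arXiv:2607.04685.

Yamada, E. (2026b). Eventual and strong eventual notions in public announcements. arXiv:2609.24006.

Yamada, E. (2026c). Stabilization and convergence of models, truth, and knowledge under iterated public announcements. arXiv:2612.41772.
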